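\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fl}{\mathfrak{l}}
\DeclareMathOperator{\Ad}{Ad}

\title{\LARGE\bf Dynamical privacy beyond average consensus:\\ the role of nilpotent Lie algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask which computations a continuous-time multiagent system can perform when its agents use independently chosen, vanishing output masks.
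We require that the limit state is unaffected by the masks, and that no single agent learns more than this limit and its own initial state.
We consider smooth limit maps which leave the initial states of any $q+1\geq 2$ of the $n$ agents locally unconstrained, and protocols in which each agent has bounded sensitivity to its own initial state.
Up to maps applied separately by the agents and a locally invertible relabeling of the result, every such computation is shown to be the projection of a nilpotent Lie group onto a coset space, and hence a polynomial of degree at most $(n-2)/q$.
Conversely, every coset map of the type that arises is computed privately by a switched protocol on a dense digraph, with arbitrarily small statistical leakage on bounded sets of initial states.
The bound on the nilpotency class is attained, and in this setting nonadditive private computations exist exactly when $n\geq 2q+2$.
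For scalar consensus of $n\geq3$ agents on a smooth function with positive partial derivatives, the private computations are exactly the quasi-arithmetic means with agent-dependent generators.
\end{abstract}

\section{Introduction}

A distributed computation is private when the agents obtain its result without giving away their data.
For average consensus much is known about how to achieve this.
Differential privacy is incompatible with an exact result \cite{Nozari}.
Exactness can be retained by means of perturbations that cancel over time \cite{Mo,Rezazadeh} or over the network \cite{Gupta}, or by splitting the states \cite{Wang}.
For nonlinear computations, the available results concern particular families, such as polynomials, treated with cryptographic tools in \cite{Hosseinalizadeh}, or maxima and medians, whose unavoidable leakage is studied in \cite{Yu}.
When privacy is not required, consensus can be reached on very general functions \cite{Bauso,Cortes}.

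The \emph{dynamical privacy} of Altafini \cite{Altafini1,Altafini2} stands out because it asks for no coordination and no cancellation.
Each agent distorts the state it transmits by an \emph{output mask} of its own choice, which fades with time, and the network reaches the correct limit regardless.
The method is proposed in \cite{Altafini1} as a general one.
However, in the cases worked out in \cite{Altafini1,Altafini2} the limit either forgets the initial states of the agents or depends on them linearly.
This leaves open what can be computed in this way.

The purpose of this paper is to answer that question for a strict notion of privacy, under which an agent learns nothing except the result and its own initial state.
We call it \emph{full privacy}, to distinguish it from the indiscernibility of \cite{Altafini1}.
Agents may have states of any dimension, the graph is arbitrary, and the protocol may be nonlinear, time-varying, and make use of each agent's own true state.
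We make three assumptions.
The map $P$ from initial state to limit state is smooth.
It has a \emph{threshold} $q\geq1$, meaning that the result puts no local constraint on the initial states of any $q+1$ agents.
Finally, with the transmitted signals held fixed, the state of an agent has bounded sensitivity to its own initial value.
The last assumption is automatic for protocols of the form used in \cite{Altafini1}, and for every protocol when the Jacobian of $P$ with respect to each agent is injective.

We show that under these assumptions a fully private computation has the form
\[
\psi(P(x))=Q\big(g_1(x_1),\dots,g_n(x_n)\big),
\]
where $\psi$ is a local diffeomorphism, each $g_i$ takes values in a nilpotent Lie group of class at most $(n-2)/q$, and $Q$ is a polynomial of degree at most $(n-2)/q$ which labels the cosets of a subgroup (Theorem~\ref{thm:nec}).
No algebraic structure is assumed beforehand.
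Conversely, every such $Q$ is computed by a fully private switched protocol, on the graph in which each agent hears all the others but one (Theorem~\ref{thm:suf}).
It follows that only sums can be computed when $n\leq 2q+1$, whereas for $n\geq 2q+2$ there are private computations which are not sums in any coordinates (Corollary~\ref{cor:add}).
For scalar consensus on a smooth function with positive partial derivatives, and $n\geq 3$, we obtain exactly the quasi-arithmetic means (Theorem~\ref{thm:cons}).

The proof starts from the fact that an agent can replay the signals it has received from a different initial state of its own.
This tells it how the result would have changed.
If that information is to be harmless, the agents must act on the space of results through mutually commuting Lie algebras of vector fields, and the threshold forces these algebras to be nilpotent.

Several ingredients have precedents.
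The replay is a continuous-time analogue of the residual function attack of \cite{Halevi}.
For a scalar result, the passage from separability to additivity is classical \cite{Gorman}.
The commutator argument of Lemma~\ref{lem:class} comes from the theory of subdirect products of groups \cite{BridsonMiller,Kuckuck}, where optimal examples for pairs are also known \cite{BHMS}.
Our extremal examples combine Shamir's scheme \cite{Shamir} with polynomial sequences in groups \cite{Leibman}.
A similar relation between degree, threshold and number of parties governs multiplicative secret sharing \cite{Barkol}, but there the function is a polynomial by hypothesis.
Our results do not conflict with the completeness theorems of secure multiparty computation \cite{BGW}.
Those protocols rely on initialized memory and on honest parties sending prescribed messages, while a masked system must reach the right limit from every state and under every mask.

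\section{Preliminaries}

Smooth means $C^\infty$.
Lie algebras are real and finite dimensional, and the bracket of two vector fields is $[X,Y]=DY\,X-DX\,Y$.

For a Lie algebra $\fl$ put $\fl^1=\fl$ and $\fl^{a+1}=[\fl,\fl^a]$, so that $[\fl^a,\fl^b]\subseteq\fl^{a+b}$.
The algebra is \emph{nilpotent of class $c$} if $c$ is the least integer with $\fl^{c+1}=0$.
In that case the Baker--Campbell--Hausdorff series $X*Y=X+Y+\frac12[X,Y]+\cdots$ is finite, and it makes $\fl$ a simply connected Lie group, with identity $0$ and inverse $-X$.
Subalgebras are closed subgroups and ideals are normal subgroups.
There is a basis $E_1,\dots,E_r$, called a Malcev basis, such that every element can be written as $(s_rE_r)*\cdots*(s_1E_1)$; see \cite[Ch.~1]{Corwin}.
We denote the right invariant vector field generated by $U\in\fl$ by
\begin{equation}\label{eq:rinv}
U\cdot x=\frac{d}{ds}\Big|_{s=0}(sU)*x=U+\beta(x,U).
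\end{equation}
Here $\beta$ is linear in $U$ and is a linear combination of iterated brackets of $x$ and $U$.
If $\fh$ is a subalgebra, the tangent space at $x$ to the coset $\fh*x$ is $\fh\cdot x$.

We use three standard facts.
\begin{enumerate}
\item[F1:] Let $\omega$ be a one-form on $\RR^d$ with values in the Lie algebra of a Lie group. Suppose that $\partial_v(\omega w)-\partial_w(\omega v)+[\omega v,\omega w]=0$ for all constant vectors $v,w$. Then there is a smooth map $g$ from $\RR^d$ to the group such that $g(0)$ is the identity and $g^{-1}dg=\omega$ \cite[Ch.~3]{Sharpe}.
\item[F2:] Given a compact subset $C$ of a nilpotent Lie group and $\epsilon>0$, there is a compactly supported probability measure which is within $\epsilon$, in total variation, of all its right translates by elements of $C$. This is Reiter's property of amenable groups \cite{Paterson}.
\item[F3:] On a connected manifold, let a vector field commute with a family of fields that span every tangent space. Then it vanishes either everywhere or nowhere. Indeed its zero set is closed, and is open because it is invariant under the local flows of the family.
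\end{enumerate}

The following objects will describe the private computations.

\begin{definition}
Let $1\leq q\leq n-2$.
A subalgebra $\fg$ of a direct sum of Lie algebras $\fl=\fl_1\oplus\dots\oplus\fl_n$ is a \emph{Lie code of threshold $q$} if $\fg\cap\fl_i=0$ for all $i$, and $\fg$ projects onto $\bigoplus_{i\in S}\fl_i$ for every set $S$ of $q+1$ indices.
\end{definition}

The next lemma is the Lie algebra version of \cite[Lemma~3.3]{Kuckuck}.

\begin{lemma}\label{lem:class}
For a Lie code of threshold $q$, the algebra $\fl$ is nilpotent of class at most $\lfloor (n-2)/q\rfloor$.
\end{lemma}

\begin{proof}
Fix $j$ and split the other indices into $s=\lceil (n-1)/q\rceil$ sets $S_1,\dots,S_s$ of size at most $q$.
Given $Y^1,\dots,Y^s\in\fl_j$, choose $X^a\in\fg$ whose $j$-th component is $Y^a$ and whose components in $S_a$ are zero.
The element $[X^1,[X^2,\dots,X^s]\cdots]$ lies in $\fg\cap\fl_j=0$.
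Its $j$-th component is $[Y^1,[Y^2,\dots,Y^s]\cdots]$.
Hence $\fl_j^s=0$, and $s-1=\lfloor (n-2)/q\rfloor$.
\end{proof}

\begin{lemma}\label{lem:coset}
Let $\fh$ be a subalgebra of a nilpotent algebra $\fl$ of class $c$.
There is a linear projection $\pi$ of $\fl$ onto $\fh$, with kernel $W$, such that $\pi\fl^a\subseteq\fl^a$ for all $a$.
For such a projection, $(X,w)\mapsto X*w$ is a diffeomorphism $\fh\times W\to\fl$ whose inverse is polynomial of degree at most $c$.
\end{lemma}

\begin{proof}
Put $W^{c+1}=0$.
For $a=c,\dots,1$ choose a complement $W^a$ of $\fh\cap\fl^a$ in $\fl^a$ which contains $W^{a+1}$.
Then $W=W^1$ defines $\pi$.

We must invert the map
\[
\Theta(\zeta)=(\pi\zeta)*(\zeta-\pi\zeta)=\zeta+\sum_{k=2}^c\Theta_k(\zeta,\dots,\zeta).
\]
The $k$-linear map $\Theta_k$ is built from brackets and from $\pi$, so it sends $\fl^{a_1}\times\dots\times\fl^{a_k}$ into $\fl^{a_1+\dots+a_k}$.
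The homogeneous parts of the formal inverse of $\Theta$ are $\Xi_1(z)=z$ and
\[
\Xi_a=-\sum_{k\geq2}\ \sum_{a_1+\dots+a_k=a}\Theta_k(\Xi_{a_1},\dots,\Xi_{a_k}),\qquad a\geq 2 .
\]
By induction $\Xi_a$ takes values in $\fl^a$, so it is zero for $a>c$.
The formal inverse is therefore a polynomial of degree at most $c$, and hence a true inverse.
\end{proof}

We call $Q(X*w)=w$ the \emph{coset map} of $\fh$.
It is a polynomial submersion of degree at most $c$, and its fibers are the cosets $\fh*x$.

\section{Problem formulation}

Consider $n$ agents on a digraph, with states $x_i\in\RR^{d_i}$, and write $x=(x_1,\dots,x_n)\in\RR^N$.
Agent $i$ transmits an output $y_i$ and hears the outputs $y_k$, $k\in\mathcal N_i\cup\{i\}$, where $\mathcal N_i$ is its in-neighborhood.
A \emph{computation} is a smooth map $P:\RR^N\to\RR^N$.
It assigns to each initial state $x_o$ the limit that the network should reach, denoted $x^*(x_o)$ in \cite{Altafini1}.
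We write $D_iP=\partial P/\partial x_i$.

\subsection{Masked protocols}

A \emph{protocol} is a system
\begin{equation}\label{eq:sys}
\dot x_i=f_i\big(t,x_i,y_k,\ k\in\mathcal N_i\cup\{i\}\big),\qquad y_i=x_i+u_i(t),\qquad i=1,\dots,n,
\end{equation}
abbreviated $\dot x=f(t,x,y)$.
The function $f$ is public.
It is smooth, or it switches between smooth functions at finitely many instants, where it is right continuous.
The \emph{mask} $u_i$ is known only to agent $i$.
Masks are piecewise continuous, right continuous, bounded and integrable, and tend to $0$ as $t\to\infty$.
We do not impose the smoothness and monotonicity properties of \cite{Altafini1}.

\begin{definition}
The protocol \eqref{eq:sys} is \emph{exact} for $P$ if, for all $t_o\geq0$, all $x_o$ and all masks, the solution with $x(t_o)=x_o$ exists on $[t_o,\infty)$ and converges to $P(x_o)$.
\end{definition}

A solution starting at $t_o=0$ is called a \emph{run}.
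Along a run, the \emph{sensitivity} of agent $j$ is the invertible matrix defined by
\[
\dot\Phi_j=\frac{\partial f_j}{\partial x_j}\big(t,x_j(t),y(t)\big)\,\Phi_j,\qquad \Phi_j(0)=I,
\]
where the derivative is taken with all outputs, including $y_j$, held fixed.

\begin{lemma}\label{lem:exact}
Let \eqref{eq:sys} be exact for $P$. Then:
\begin{enumerate}
\item[(i)] $DP(x)f(t,x,y)=0$ for all $t$, $x$ and $y$;
\item[(ii)] along every run, $D_jP(x(t))\,\Phi_j(t)=D_jP(x_o)$ for all $j$ and $t$;
\item[(iii)] $P\circ P=P$, the set of results $R=P(\RR^N)$ is a connected submanifold, and $P:\RR^N\to R$ is a submersion with connected fibers.
\end{enumerate}
\end{lemma}

\begin{proof}
Restarting a solution at $(t,x(t))$ with the same mask does not change its limit, so $P(x(t))=P(x_o)$.
The right derivative at $t_o$ gives $DP(x_o)f(t_o,x_o,x_o+u(t_o))=0$.
Since $u(t_o)$ is arbitrary, (i) follows.

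Differentiating (i) with respect to $x_j$ gives
$\frac{d}{dt}D_jP(x(t))=-D_jP(x(t))\,\partial f_j/\partial x_j$, which implies (ii).

Letting $t\to\infty$ in $P(x(t))=P(x_o)$ gives $P\circ P=P$.
The image of a smooth retraction of a connected manifold is a submanifold \cite[Ch.~5]{Brocker}.
As $P$ is the identity on $R$, the rank of $DP$ equals $\dim R$ on $R$, and therefore near $R$.
By (ii) the rank is constant along runs, and these converge to points of $R$.
Hence the rank is $\dim R$ everywhere.
Finally, each point of the fiber over $p\in R$ is joined to $p$ by the closure of a run, which lies in that fiber.
\end{proof}

We write $m=\dim R$.

\begin{remark}
In \cite{Altafini1} the masked system is $\dot x=f(y)$.
Let $V$ be the linear span of the values of such an $f$.
By (i), $P$ is invariant under translations in $V$, and clearly $P(x_o)-x_o\in V$.
So the fibers of $P$ are the translates of $V$, and only linear information is computed.
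This is why \eqref{eq:sys} lets each agent use its own true state, which it knows anyway.
\end{remark}

\subsection{Fully private systems}

The \emph{view} of agent $j$ in a run consists of $x_{o,j}$ and of the trajectories $y_k(\cdot)$, $k\in\mathcal N_j\cup\{j\}$.
It determines $x_j(\cdot)$, $u_j(\cdot)$ and $\Phi_j(\cdot)$.
Two initial states are \emph{$j$-equivalent} if $P(x_o)=P(x_o')$ and $x_{o,j}=x'_{o,j}$.

\begin{definition}\label{def:priv}
An exact protocol is \emph{fully private} if, for every $j$ and all $j$-equivalent $x_o,x_o'$, some run from $x_o$ and some run from $x_o'$ give agent $j$ the same view.
It is \emph{strongly private} if the run from $x_o$ can be prescribed arbitrarily.
\end{definition}

Full privacy is a minimal way of saying that an agent learns nothing beyond the result: if it fails, there are two equivalent initial states that some agent tells apart under all masks.
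Our necessary conditions assume only full privacy, and our constructions achieve strong privacy.

These notions say little when the result itself discloses the data, as it does for $P(x)=x$.
The next definition excludes this.

\begin{definition}
Let $1\leq q\leq n-2$.
The computation $P$ has \emph{threshold $q$} if, at every point, the rank of $DP$ is unchanged when the blocks $D_iP$ of any $q+1$ agents are deleted.
\end{definition}

Equivalently, $\ker DP$ projects onto the coordinates of any $q+1$ agents.
In the situation of Lemma~\ref{lem:exact}, this says that $x\mapsto(P(x),(x_i)_{i\in S})$ is a submersion into $R\times\prod_{i\in S}\RR^{d_i}$ whenever $|S|\leq q+1$.
Thus the result and the states of $q$ agents leave the state of any further agent locally free.
Average consensus has threshold $n-2$.
The threshold is a property of $P$ alone; the protocol is required to be private only against single agents.

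\begin{assumption}[Bounded sensitivity]\label{ass}
Along every run, the matrices $\Phi_j(t)$, $j=1,\dots,n$, are bounded on $[0,\infty)$.
\end{assumption}

For protocols $\dot x=f(t,y)$ this holds with $\Phi_j=I$.
It also holds for \emph{every} exact protocol if each $D_jP$ is injective at every point.
Indeed, $D_jP(x(t))$ then converges to an injective matrix, and Lemma~\ref{lem:exact}(ii) bounds $\Phi_j$.

\begin{proposition}\label{prop:replay}
Consider a run of an exact protocol along which $\Phi_j$ is bounded, and let $p=P(x_o)$.
Then $D_jP(x_o)$ is determined by $p$ and by the view of agent $j$.
Moreover, $D_jP(x_o)$ and $D_jP(p)$ have the same range.
\end{proposition}

\begin{proof}
Since $x(t)\to p$ and $\Phi_j$ is bounded, Lemma~\ref{lem:exact}(ii) gives
\[
D_jP(x_o)=\lim_{t\to\infty}D_jP(p)\,\Phi_j(t).
\]
This proves the first claim, and shows that the range of $D_jP(x_o)$ is contained in that of $D_jP(p)$.
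The rank of $D_jP(x_o)$ equals that of $D_jP(x(t))$, which for large $t$ is at least that of $D_jP(p)$.
So the two ranges coincide.
\end{proof}

\begin{example}
Exactness alone does not make privacy achievable.
For four scalar agents, $P(x)=\big((x_1+x_2+x_3)e^{x_4},0,0,0\big)$ has threshold $1$.
The protocol
\[
\dot x_1=y_4x_1+y_2+y_3,\qquad \dot x_k=y_4x_k-y_k\quad(k=2,3),\qquad \dot x_4=-y_4
\]
conserves $(x_1+x_2+x_3)e^{x_4}$ and drives $x_4,x_3,x_2$ to zero under all masks, so it is exact.
But $D_1P=(e^{x_4},0,0,0)^T$ is injective.
By Proposition~\ref{prop:replay}, in \emph{any} exact protocol for $P$, on any graph, the result and the view of agent $1$ reveal $x_{o,4}$.
\end{example}

\section{Fully private computations}

\subsection{Necessity}

\begin{theorem}\label{thm:nec}
Let the smooth computation $P$ have threshold $q\geq1$.
Suppose that, on some graph, it has an exact and fully private protocol satisfying Assumption~\ref{ass}.
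Then there are a Lie code $\fg\subseteq\fl_1\oplus\dots\oplus\fl_n$ of threshold $q$, with coset map $Q$, submersions $g_i:\RR^{d_i}\to\fl_i$, and a local diffeomorphism $\psi:R\to\RR^m$ such that
\begin{equation}\label{eq:normal}
\psi(P(x))=Q\big(g_1(x_1),\dots,g_n(x_n)\big)\qquad\text{for all }x\in\RR^N .
\end{equation}
The $\fl_i$ are nilpotent and $Q$ is a polynomial.
The class of each $\fl_i$ and the degree of $Q$ are at most $\lfloor (n-2)/q\rfloor$.
\end{theorem}

\begin{proof}
\emph{Step 1: the agents define commuting vector fields on $R$.}
By full privacy and Proposition~\ref{prop:replay}, $D_jP$ takes the same value at $j$-equivalent points.
Since $x\mapsto(P(x),x_j)$ is a submersion, there is a smooth $A_j$, defined on an open subset of $R\times\RR^{d_j}$, such that
\[
D_jP(x)=A_j(P(x),x_j),\qquad A_j(r,a):\RR^{d_j}\to T_rR .
\]
Again by Proposition~\ref{prop:replay}, the range of $A_j(r,a)$ is a subspace $\mathcal D_j(r)$ which does not depend on $a$.
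The threshold condition gives
\begin{equation}\label{eq:span}
\sum_{i\notin S}\mathcal D_i(r)=T_rR\qquad\text{for all } r\in R,\ |S|\leq q+1 .
\end{equation}
Let $A_j^{a,v}$ denote the vector field $r\mapsto A_j(r,a)v$, defined on an open subset of $R$.
For $i\neq j$, the equality of the mixed second derivatives of $P$ in $x_i$ and $x_j$ reads
\begin{equation}\label{eq:comm}
\big[A_i^{x_i,v},A_j^{x_j,w}\big](P(x))=0 .
\end{equation}

\emph{Step 2: separation of variables.}
Fix $j$ and $\bar x\in\RR^N$.
The maps $x\mapsto(P(x),x_i,x_j)$, $i\neq j$, are open.
So there are a connected open neighborhood $O$ of $P(\bar x)$ and open neighborhoods $O_i$ of $\bar x_i$ such that the image of the $i$-th map contains $O\times O_i\times O_j$.
Let $\mathcal A$ be the linear span of the fields $A_j^{a,w}|_O$ with $a\in O_j$ and $w\in\RR^{d_j}$.
By \eqref{eq:comm}, the elements of $\mathcal A$ commute on $O$ with the fields $A_i^{\bar x_i,v}$, $i\neq j$.
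These span every tangent space, by \eqref{eq:span}.
By F3, evaluation at any $r\in O$ is injective on $\mathcal A$, and its image is $\mathcal D_j(r)$.
In particular the rank $e_j$ of $D_jP$ is locally constant, hence constant.
A choice of basis of $\mathcal A$ gives a smooth factorization
\[
A_j(r,a)=B(r)\,\omega(a)\qquad\text{on }O\times O_j,
\]
where $B(r):\RR^{e_j}\to T_rR$ is injective and $\omega(a):\RR^{d_j}\to\RR^{e_j}$ is surjective.

Suppose that $B'(r)\omega'(a)$ is another such factorization on a product neighborhood.
Then $B'(r)=B(r)T(r)$ with $T(r)$ invertible, so $\omega(a)=T(r)\omega'(a)$.
As $\omega'(a)$ is onto, $T$ is constant.
The local factorizations of $D_jP$ thus differ by locally constant invertible matrices.
Since $\RR^N$ is simply connected, one of them continues to all of $\RR^N$.
The first factor of the continuation is locally a function of $P(x)$, and the second is locally a function of $x_j$.
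The fibers of $P$ and of $x\mapsto x_j$ are connected, so we obtain globally
\[
D_jP(x)=B_j(P(x))\,\omega_j(x_j).
\]

Let $\fl_j$ be the space of vector fields on $R$ spanned by the columns of $B_j$.
Its nonzero elements vanish nowhere, and its values at $r$ fill $\mathcal D_j(r)$.
Regarding $\omega_j(a)$ as a linear map of $\RR^{d_j}$ onto $\fl_j$, we have
\begin{equation}\label{eq:fact}
D_jP(x)\,v=\big(\omega_j(x_j)v\big)(P(x)).
\end{equation}

\emph{Step 3: each $\fl_j$ is a Lie algebra.}
By \eqref{eq:comm} and the surjectivity of $P$, $\omega_i(x_i)$ and $\omega_j(x_j)$, we have $[\fl_i,\fl_j]=0$ for $i\neq j$.
For $a,v,w\in\RR^{d_j}$ consider the vector field
\[
Z=\partial_v(\omega_jw)(a)-\partial_w(\omega_jv)(a)+[\omega_j(a)v,\omega_j(a)w]
\]
on $R$.
By \eqref{eq:fact}, $Z(P(x))=\partial_v\partial_wP(x)-\partial_w\partial_vP(x)=0$ at any $x$ with $x_j=a$.
By the Jacobi identity, $Z$ commutes with every $\fl_i$, $i\neq j$.
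Hence $Z=0$, by \eqref{eq:span} and F3.
The first two terms of $Z$ belong to $\fl_j$ and $\omega_j(a)$ is onto, so $\fl_j$ is closed under brackets.
Furthermore, $\omega_j$ satisfies the hypothesis of F1.

\emph{Step 4: the Lie code.}
Let $\fl=\fl_1\oplus\dots\oplus\fl_n$ be the abstract direct sum.
The map $X\mapsto\widehat X=X_1+\dots+X_n$ is a homomorphism from $\fl$ to the vector fields on $R$.
Define the subalgebra
\[
\fg=\{X\in\fl:\ \widehat X(P(0))=0\}.
\]
Nonzero elements of $\fl_j$ vanish nowhere, so $\fg\cap\fl_j=0$.
By \eqref{eq:span}, $\fg$ has codimension $m$, and any $q+1$ components can be completed to an element of $\fg$.
Thus $\fg$ is a Lie code of threshold $q$.
Lemmas~\ref{lem:class} and~\ref{lem:coset} give the stated bounds on the class of $\fl$ and on the degree of $Q$, whose range we identify with $\RR^m$.

\emph{Step 5: the normal form.}
By F1 there are smooth maps $g_j:\RR^{d_j}\to(\fl_j,*)$ with $g_j(0)=0$ and $g_j^{-1}dg_j=\omega_j$.
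They are submersions because $\omega_j$ is onto.
Put $g=(g_1,\dots,g_n)$ and $\omega=g^{-1}dg$.
We claim that, for $Y\in\fl$,
\begin{equation}\label{eq:iso}
\widehat Y(P(x))=0\quad\Longleftrightarrow\quad \Ad_{g(x)}Y\in\fg .
\end{equation}
For $s\in[0,1]$ let
\[
r(s)=P(sx),\qquad \xi_s=\omega(sx)x,\qquad Y_s=\Ad_{g(sx)}^{-1}\Ad_{g(x)}Y .
\]
Then $dr/ds=\widehat\xi_s(r)$ by \eqref{eq:fact}, and $dY_s/ds=-[\xi_s,Y_s]$.
In local coordinates on $R$, the vector $\chi(s)=\widehat Y_s(r(s))$ therefore satisfies
\[
\frac{d\chi}{ds}=-[\widehat\xi_s,\widehat Y_s](r)+D\widehat Y_s(r)\,\widehat\xi_s(r)=D\widehat\xi_s(r)\,\chi .
\]
This equation is linear, so $\chi(1)=0$ if and only if $\chi(0)=0$.
That is \eqref{eq:iso}.

By \eqref{eq:fact} and \eqref{eq:iso}, $DP(x)v=0$ if and only if $\Ad_{g(x)}\omega(x)v\in\fg$.
The latter means that $Dg(x)v\in\fg\cdot g(x)=\ker DQ(g(x))$.
Hence $\ker DP=\ker D(Q\circ g)$ everywhere.
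Since $P$ is a submersion with connected fibers, $Q\circ g=\psi\circ P$ for a smooth $\psi:R\to\RR^m$ with injective differential.
As $\dim R=m$, the map $\psi$ is a local diffeomorphism.
\end{proof}

\begin{remark}
The proof does not need the whole class of masks.
It works when exactness, full privacy and Assumption~\ref{ass} all refer to a given family of masks, provided that $y(t_o)$ takes a dense set of values for each $t_o$ and $x_o$.
The additive masks and the vanishing affine masks of \cite{Altafini1} are such families.
\end{remark}

\subsection{Sufficiency}

Agent indices are now taken modulo $n$.

\begin{theorem}\label{thm:suf}
Let $\fg\subseteq\fl_1\oplus\dots\oplus\fl_n$ be a Lie code of threshold $q$ with all $\fl_i\neq0$.
Let agent $i$ have state space $\fl_i$ and hear every agent except $i-1$.
There is a polynomial computation $P$ of threshold $q$ whose fibers are the cosets $\fg*x$, and a switched protocol with the following properties.
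\begin{enumerate}
\item[(i)] It is exact for $P$ and satisfies Assumption~\ref{ass}.
\item[(ii)] It is strongly private.
\item[(iii)] For every bounded $\mathcal X\subset\fl$ and every $\epsilon>0$, the agents can generate their masks locally, from independent randomness, so that for all $j$ and all $j$-equivalent $x_o,x_o'\in\mathcal X$ the two laws of the view of $j$ are within $\epsilon$ in total variation.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:class}, $\fl$ is nilpotent.
Define the ideals $\fk_j$ of $\fg$ and the subalgebras $\fh_k$ of $\fl_k$ by
\[
\fk_j=\{X\in\fg:X_j=0\},\qquad
\fh_k=\{X_k:\ X\in\fg,\ X_l=0\text{ for }k<l\leq n\}.
\]
Choose linear maps $\sigma_k:\fh_k\to\fk_{k+1}$ such that $(\sigma_kY)_k=Y$ and $(\sigma_kY)_l=0$ for $k<l\leq n$.
For $k<n$ they exist by the definition of $\fh_k$.
For $k=n$ they exist because $\fg$ projects onto $\fl_n\oplus\fl_1$.
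Let $\pi_k$ and $W_k$ be given by Lemma~\ref{lem:coset} for $\fh_k\subseteq\fl_k$, and put $R=W_1\oplus\dots\oplus W_n$.

\emph{The computation.}
Given $x$, for $k=n,\dots,1$ in turn write $x_k=Y*w$ with $Y\in\fh_k$, $w\in W_k$, and replace $x$ by $(-\sigma_kY)*x$.
This step moves $x_k$ into $W_k$ and leaves $x_l$, $l>k$, unchanged.
The outcome $P(x)$ is polynomial in $x$ and lies in $R\cap(\fg*x)$.

No other point of the coset lies in $R$.
Indeed, let $w'=X*w$ with $w,w'\in R$ and $0\neq X\in\fg$.
The last nonzero component $X_k$ belongs to $\fh_k$, and $w_k'=X_k*w_k$ contradicts the uniqueness in Lemma~\ref{lem:coset}.
So the fibers of $P$ are the cosets.
Since $Q\circ P=Q$, we also get $\ker DP(x)=\fg\cdot x$.
The map $U\mapsto U\cdot x$ is invertible and block diagonal.
Therefore $P$ has threshold $q$ and every $D_iP$ is injective, and Assumption~\ref{ass} will follow from exactness.

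\emph{The protocol.}
We take $\dot x=U(t,y)\cdot x$ with $U(t,y)\in\fg$, so that solutions stay in their coset.
Divide $[0,1)$ into $n$ consecutive slots.
Divide slot $k$ into subintervals, one for each element $E$ of a Malcev basis of $\fk_{k+1}$, taken in order.
Let $\lambda_k$ be a nonzero linear form on $\fl_k$ that vanishes on $\fl_k^2$.
Set
\[
U(t,y)=
\begin{cases}
\lambda_k(y_k)\,E & \text{on the subinterval of slot $k$ assigned to $E$},\\[1mm]
-\sum_{k=1}^n\sigma_k\pi_ky_k & \text{for } t\geq1 .
\end{cases}
\]
The terms containing $y_k$ lie in $\fk_{k+1}$.
Agent $k+1$ therefore never uses $y_k$, and the protocol respects the graph.

\emph{Proof of (i).}
On a subinterval of slot $k$, the solution starting from $\bar x$ is $(s(t)E)*\bar x$, where
$\dot s=\lambda_k(E_k)s+\lambda_k(\bar x_k+u_k)$ and $E_k$ is the $k$-th component of $E$.
This equation is linear, so solutions exist up to $t=1$.
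For $t\geq1$, by \eqref{eq:rinv},
\begin{equation}\label{eq:cascade}
\dot x_k=v_k+\beta(x_k,v_k),\qquad v_k=-\pi_kx_k+\rho_k,\qquad
\rho_k=-\pi_ku_k-\sum_{l>k}(\sigma_l\pi_ly_l)_k .
\end{equation}
We show, by downward induction on $k$, that $x_k$ exists for all times and converges, and that $\pi_kx_k$ is integrable.
Assume this for all $l>k$.
Then $\rho_k$ is bounded and integrable.

Since $\pi_k$ preserves each ideal $\fl_k^a$, equation \eqref{eq:cascade} passes to every quotient $\fl_k/\fl_k^a$.
The assertion is trivial modulo $\fl_k^1$.
Suppose that it holds modulo $\fl_k^a$.
Modulo $\fl_k^{a+1}$, the term $\beta(x_k,v_k)$ depends only on the classes of $x_k$ and $v_k$ modulo $\fl_k^a$, and it is linear in $v_k$.
It is therefore bounded and integrable.
So modulo $\fl_k^{a+1}$ we have $\dot x_k=-\pi_kx_k+\tilde\rho$ with $\tilde\rho$ bounded and integrable.
In this quotient $\pi_kx_k$ is integrable and tends to $0$, while $x_k-\pi_kx_k$ converges.
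This completes both inductions.
The limit of $x(t)$ lies in $R$ and in the closed set $\fg*x_o$, so it equals $P(x_o)$.

\emph{Proof of (ii).}
Slot $k$ multiplies the state on the left by an element $\kappa_k\in\fk_{k+1}$, which depends only on $y_k$ during that slot.
By the Malcev property, every element of $\fk_{k+1}$ is produced by a piecewise constant $y_k$.
We have
\[
x(1)=\kappa_n*\cdots*\kappa_1*x_o .
\]
Let $x_o'$ be $j$-equivalent to $x_o$, so that $x_o'=\gamma*x_o$ with $\gamma\in\fk_j$.
Let $k\in\{1,\dots,n\}$ be the agent that $j$ does not hear, and put
\[
b=\kappa_{k-1}*\cdots*\kappa_1\quad(b=0\text{ if }k=1),\qquad \tilde\gamma=b*\gamma*(-b).
\]
Since $\fk_j$ is an ideal of $\fg$, we have $\tilde\gamma\in\fk_j=\fk_{k+1}$.
Define $y'$ from $y$ by changing only $y_k$, in slot $k$, so that it produces $\kappa_k*(-\tilde\gamma)$.
The solution of $\dot x'=U(t,y')\cdot x'$ from $x_o'$ then satisfies $x'(t)=x(t)$ for $t\geq1$.
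The function $u'=y'-x'$ is piecewise continuous and bounded, and equals $u$ for $t\geq1$.
It is therefore a mask, and it generates the run $x'$.
Agent $j$ has the same view in the two runs.

\emph{Proof of (iii).}
Agent $k$ draws $\kappa_k$ from a compactly supported law $\mu_k$ on $\fk_{k+1}$.
It transmits the corresponding piecewise constant signal in its own slot, $0$ in the rest of $[0,1)$, and its true state afterwards.
Every realization of $u_k=y_k-x_k$ is a mask, so the limit is still exact.

Choose $\mu_1,\dots,\mu_n$ in this order.
Once $\mu_1,\dots,\mu_{k-1}$ are fixed, the elements $\tilde\gamma$ that arise from $(k+1)$-equivalent pairs in $\mathcal X$ lie in a compact subset of $\fk_{k+1}$.
Let $\mu_k$ be given by F2 for this set and for $\epsilon$.

The view of agent $j=k+1$ is a function of $x_{o,j}$, of $(\kappa_l)_{l\neq k}$, and of $x(1)$.
Condition on $(\kappa_l)_{l\neq k}$, which fixes $\tilde\gamma$.
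Replacing $x_o$ by $x_o'$ has the same effect on $x(1)$ as replacing $\kappa_k$ by $\kappa_k*\tilde\gamma$.
This changes the conditional law by at most $\epsilon$ in total variation, and averaging gives (iii).
\end{proof}

\begin{remark}
A factor $\fl_i=0$ in Theorem~\ref{thm:nec} corresponds to an agent with no influence on the result.
If $P$ is not constant, deleting these factors leaves a Lie code of threshold $q$.
Starting the protocol of Theorem~\ref{thm:suf} from the locally computed states $g_i(x_{o,i})$ then yields a limit which encodes exactly the right hand side of \eqref{eq:normal}.
In this sense the two theorems are converse to each other.
\end{remark}

Call $P$ \emph{additive} if $\psi(P(x))=\sum_ig_i(x_i)$ for some local diffeomorphism $\psi:R\to\RR^m$ and some smooth maps $g_i:\RR^{d_i}\to\RR^m$.

\begin{corollary}\label{cor:add}
Under the hypotheses of Theorem~\ref{thm:nec}, $P$ is additive if $n\leq2q+1$, or if $d_i\leq2$ for all $i$, or if $m\leq2$.
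On the other hand, for all $c,q\geq1$ with $cq\leq n-2$, there is a computation satisfying these hypotheses for which the algebras $\fl_i$ have class $c$ in every representation \eqref{eq:normal}.
For $c\geq2$ this computation is not additive.
\end{corollary}

\begin{proof}
If $n\leq2q+1$, the class is at most $1$.
In the other two cases $\dim\fl_i\leq\min(d_i,m)\leq2$, and a nilpotent algebra of dimension at most $2$ is abelian.
In all three cases $Q$ is linear, so $P$ is additive.

For the second part, let every $\fl_i$ be the algebra of strictly upper triangular matrices of size $c+1$, which has class $c$.
Let $\fg$ consist of the tuples $(M(1),\dots,M(n))$, where $M(s)$ is strictly upper triangular and the entries of its $a$-th superdiagonal are polynomials in $s$ of degree at most $aq$.
Degrees add under multiplication, so $\fg$ is a subalgebra.
By interpolation it projects onto any $q+1$ factors.
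A polynomial of degree at most $cq\leq n-2$ with $n-1$ zeros is zero, so $\fg\cap\fl_i=0$.
Let $P$ be given by Theorem~\ref{thm:suf}.
It satisfies \eqref{eq:normal} with this code, with $g_i$ the identity and $\psi=Q|_R$.

The fields $A_j^{a,v}$ of Step~1 depend only on $P$.
In any representation \eqref{eq:normal}, $\psi$ carries them locally to the generators of the action of $\fl_j$ on the cosets by right multiplication.
All generators occur, because $g_j$ is a submersion.
The generator of a nonzero element vanishes nowhere, because the ideal $\fl_j$ meets every conjugate of $\fg$ trivially.
So the germs of the fields $A_j^{a,v}$ at a point form a Lie algebra isomorphic to $\fl_j$, and its class is $c$ in every representation.
If $P$ were additive, $\psi$ would carry these fields to the constant fields $Dg_j(a)v$.
These commute, which forces $c=1$.
\end{proof}

\begin{example}
The smallest nonadditive case has $n=4$, $q=1$ and $c=2$.
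Let $a_i,b_i,c_i$ be the $(1,2)$, $(2,3)$ and $(1,3)$ entries of the unipotent $3\times3$ matrix $\exp x_i$.
The group $(\fg,*)$ acts by
\[
(a_i,b_i,c_i)\mapsto(a_i+\alpha_i,\ b_i+\beta_i,\ c_i+\alpha_ib_i+\gamma_i),
\]
where $\alpha_i$ and $\beta_i$ are affine in $i$, and $\gamma_i$ has degree at most two in $i$.
The result consists of five numbers: the two second differences of $(a_i)$, the two second differences of $(b_i)$, and
\[
\sum_{i=1}^4\ell_i\Big(c_i-\big(a_1+(i-1)(a_2-a_1)\big)b_i\Big),\qquad \ell=(1,-3,3,-1).
\]
The last one multiplies data held by different agents, and no change of coordinates turns the five into sums.
The limit state encodes them exactly under all masks, and no agent learns anything else about the others.
\end{example}

\section{Privacy-preserving consensus}

In a consensus problem all agents have the same dimension $d$, and $P(x)=(F(x),\dots,F(x))$.
A function $F$ satisfying \eqref{eq:qam} below is called a \emph{quasi-arithmetic mean}, with generators $g_i$ that may depend on the agent.

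\begin{theorem}\label{thm:cons}
Let $n\geq3$, and let $F:(\RR^d)^n\to\RR^d$ be smooth, with every $D_iF$ invertible at every point.
If consensus on $F$ has an exact and fully private protocol on some graph, then there are local diffeomorphisms $g_i:\RR^d\to\RR^d$ such that
\begin{equation}\label{eq:qam}
\sum_{i=1}^ng_i(F(x))=\sum_{i=1}^ng_i(x_i)\qquad\text{for all }x .
\end{equation}
If $d=1$ and all $D_iF>0$, this condition is also sufficient.
In that case the $g_i$ can be taken increasing, and the time-invariant protocol
\begin{equation}\label{eq:ring}
\dot x_i=\frac{y_{i+1}-y_i}{g_i'(x_i)},\qquad i=1,\dots,n,
\end{equation}
on the directed ring is exact and strongly private.
\end{theorem}

Without masks, protocols like \eqref{eq:ring} go back to \cite{Bauso}.
For $g_i(s)=s$ it is the system of \cite{Altafini1} on a ring.

\begin{proof}
\emph{Necessity.}
The computation has threshold $n-2$, and Assumption~\ref{ass} holds because each $D_iP$ is injective.
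Since $n\leq2(n-2)+1$, Corollary~\ref{cor:add} gives $\psi(P(x))=\sum_ig_i(x_i)$, with $m=d$.
The matrices $Dg_i=D\psi\,D_iP$ are invertible, and $P\circ P=P$ yields \eqref{eq:qam}.

\emph{Exactness.}
Let $d=1$ and $D_iF>0$.
Differentiating \eqref{eq:qam} shows that all $g_i'$ have the same sign, which we take positive.
With $z_i=g_i(x_i)$, system \eqref{eq:ring} becomes $\dot z_i=y_{i+1}-y_i$.
So $\sum_iz_i$ is conserved, and with it $\eta=F(x)$.
Also $\min_ix_i\leq\eta\leq\max_ix_i$.
The function $V=\sum_i\int_\eta^{x_i}(s-\eta)g_i'(s)\,ds$ is nonnegative, and
\begin{equation}\label{eq:V}
\dot V=\sum_iy_i(x_{i-1}-x_i)\leq-\frac14\sum_i(x_i-x_{i-1})^2+\|u\|^2 .
\end{equation}
Hence the differences $x_i-x_{i-1}$ are square integrable on the maximal interval of existence $[t_o,T)$.

Suppose that $T<\infty$.
Then $\dot z$ is integrable, so each $x_i$ has a limit in $[-\infty,\infty]$ as $t\to T$.
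One of these limits is infinite, say $+\infty$; the other case is symmetric.
They are not all $+\infty$, since $\min_ix_i\leq\eta$.
So for some $i$ we have $x_i\to+\infty$ while $x_{i+1}$ is bounded above.
But then $\dot x_i<0$ near $T$, a contradiction.

Thus $T=\infty$.
By \eqref{eq:V}, $V$ converges, and all differences $x_i-x_{i-1}$ tend to $0$ along some sequence of times going to infinity.
Along this sequence $x_i\to\eta$ for all $i$, so the limit of $V$ is $0$.
Each term of $V$ is strictly monotone on either side of $\eta$.
Therefore $x_i(t)\to\eta$ for all $i$.

\emph{Privacy.}
Take a run from $x_o$, let $\tilde x_o$ be $j$-equivalent to $x_o$, and put $\Delta_i=g_i(\tilde x_{o,i})-g_i(x_{o,i})$.
Then $\sum_i\Delta_i=0$ and $\Delta_j=0$.
So there is $w\in\RR^n$ with $w_{i+1}-w_i=\Delta_i$ for all $i$ and $w_j=w_{j+1}=0$.
On $[0,\tau)$ define
\[
\tilde z(t)=z(t)+(1-t/\tau)\Delta,\qquad \tilde y(t)=y(t)-w/\tau,
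\]
and let $\tilde z=z$, $\tilde y=y$ afterwards.
The segment from $z(0)$ to $z(0)+\Delta$ lies in the open box $\prod_ig_i(\RR)$, so $\tilde z$ stays in this box when $\tau$ is small.
Moreover $d\tilde z_i/dt=\tilde y_{i+1}-\tilde y_i$.
Hence $\tilde x_i=g_i^{-1}(\tilde z_i)$ is a run from $\tilde x_o$, with mask $\tilde y-\tilde x$.
Agent $j$ hears only $y_j$ and $y_{j+1}$, and these are unchanged.
\end{proof}

\begin{example}
A smooth robust estimate of location is defined by $\sum_i\arctan(x_i-F)=0$.
Its partial derivatives are positive, and
\[
\frac{D_1F}{D_2F}=\frac{1+(x_2-F)^2}{1+(x_1-F)^2}.
\]
For $x_1\neq x_2$ this ratio varies with $x_3$, whereas \eqref{eq:qam} would make it equal to $g_1'(x_1)/g_2'(x_2)$.
So for $n\geq3$ no protocol \eqref{eq:sys} with scalar states, on any graph, reaches consensus on this estimate exactly and with full privacy.
\end{example}

\section{Conclusions}

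Requiring a multiagent system to reach the same limit under all masks, and to disclose nothing else, imposes a group structure on what it computes.
For smooth computations with a threshold, and protocols of bounded sensitivity, the fully private computations are the coset maps of Lie codes, up to local preprocessing and a locally invertible relabeling of the result.
Average consensus is an abelian instance.
The others are polynomial, and the bound on their degree decreases as the threshold grows.

Our results do not cover nonsmooth limits such as the maximum, or schemes with auxiliary variables that are private only when these variables are initialized in a prescribed way.
We have not determined whether Assumption~\ref{ass} can be dropped when the $D_iP$ are not injective.
It also remains open which sparse graphs support a given nonabelian Lie code, and which codes can be made private against coalitions.

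\end{document}
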